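# A dimension-free Stein effect for Gaussian confidence bands, and the optimal logarithmic level of translated kernel bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider any symmetric simultaneous confidence band of level $1-\alpha\ge 1/2$ for a Gaussian mean with known covariance. Suppose that its critical value $q$ exceeds a constant $C$ depending only on $\alpha$. We prove that the band can be translated, with no change of width, so that its coverage probability exceeds $1-\alpha$ for every mean. At a prescribed mean, the coverage is at least that of the band with critical value $2q-C$, up to a term $e^{-4q^2}$. The factor 2 cannot be improved in general. We apply this result to the undersmoothed kernel band with bandwidth $h$, in fixed design regression with Gaussian errors of known variance. Whatever the regression function, the translated band covers its smoothed version more often than the classical band does. When the second derivative is bounded, it misses the function itself with probability $h^{3+o(1)}$, and the exponent 3 is optimal. An asymptotic version of the upper bound holds for sub-Gaussian errors of unknown variance.

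**Résumé.** Toute bande de confiance symétrique pour une moyenne gaussienne de covariance connue, de niveau au moins $1/2$ et de valeur critique assez grande, admet une translation dont la probabilité de couverture est partout supérieure. En un point fixé à l'avance, cette probabilité atteint essentiellement celle d'une bande deux fois plus large. Nous en déduisons, pour des erreurs gaussiennes de variance connue, le niveau logarithmique optimal des bandes à noyau translatées sans perte de couverture.

## 1. Introduction

Suppose that we observe
$$Y_i=\mu(t_i)+\varepsilon_i,\qquad t_i=(i-1)/n,\quad i=1,\dots,n,\tag{1}$$
where $\mu:[0,1]\to\mathbb R$ is unknown and the $\varepsilon_i$ are i.i.d., centered, with variance $\sigma^2>0$. The classical confidence band is centered at a kernel estimator $\mu_n^*$ whose bandwidth $h$ is small enough for the bias to be negligible. Bands built on linear smoothers have been studied by Bickel and Rosenblatt (1973), Knafl *et al.* (1985), Stadtmüller (1986), and Sun and Loader (1994), among others.

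In the terminology of Mokkadem and Pelletier (2006), confidence regions $D_n$ have *logarithmic asymptotic level* $\gamma$ with speed $w_n$ when
$$w_n^{-1}\log\mathbb P(\mu\notin D_n)\to-\gamma.$$
Mokkadem and Pelletier (2016) observed that the classical band can be improved by a mere translation. If its width is kept and its center is moved to a kernel estimator with a larger bandwidth, then its level tends to one for smooth $\mu$, and its logarithmic level is positive.

This translation has a cost. For Gaussian errors of known variance, the exactly calibrated classical band covers $\mathbb E\mu_n^*$ with probability $1-\alpha$ for *every* $\mu$. It thus remains meaningful when the smoothness assumption fails (see Chaudhuri and Marron (1999) for this point of view). The translated band has no such guarantee. Can the level be sent to one on smooth functions with no loss of coverage at any function? If so, how fast?

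We answer both questions. The first answer holds for every symmetric band for a Gaussian mean with known covariance, of fixed level $1-\alpha\ge1/2$.

- If the critical value $q$ is larger than a constant $C(\alpha)$, some translation has coverage strictly above $1-\alpha$ everywhere, and behaves at a prescribed point as if $q$ had been doubled (Theorem 1).
- The level at that point can be sent to one, with no loss elsewhere, if and only if $q\to\infty$ (Corollary 1).
- The doubling is optimal for Šidák's intervals and for the balanced intervals of Tukey and Dunnett (Corollary 2).
- For undersmoothed kernel bands with Gaussian errors of known variance, the best logarithmic level compatible with no loss of coverage is exactly 3, with speed $\log(1/h)$ (Theorem 3).

The closest earlier work concerns the Stein effect for confidence spheres. Stein (1962) argued that recentering improves the usual sphere. Brown (1966) and Joshi (1967) proved its inadmissibility in dimension at least 3. Brown's method applies to general losses, but it uses an arbitrarily small perturbation and does not yield a sizeable gain. Hwang and Casella (1982) proved that the sphere recentered at a positive-part James–Stein estimator dominates the usual one, and Casella and Hwang (1987) treated shrinkage towards a subspace. These proofs rely on rotation invariance; see the survey of Casella and Hwang (2012). To our knowledge, no dimension-free gain was known for general convex shapes, and the best possible gain was not known for sup-norm bands. Our results also complement those of Low (1997) on the impossibility of adapting the width: here the width is fixed, and the level adapts.

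Section 2 contains the statements, and Section 3 the proofs.

## 2. Assumptions and Main Results

Throughout, $\alpha\in\,]0,1/2]$ is fixed, $|\cdot|$ is the Euclidean norm, and $\Phi$ is the standard normal distribution function.

### 2.1. Translation of Gaussian bands

Let $Y=\theta+Z$, where $\theta\in\mathbb R^n$ and $Z\sim\mathcal N(0,I_n)$. Let $(a_t)_{t\in T}$ be vectors with $\max_t|a_t|=1$. Define a seminorm and a critical value $q$ by
$$\|y\|=\sup_{t\in T}|\langle a_t,y\rangle|,\qquad \mathbb P(\|Z\|\le q)=1-\alpha .$$
Every closed symmetric convex set of Gaussian measure $1-\alpha$ can be written as $\{\|y\|\le q\}$, and $q$ is then its inradius. The classical band for $(\langle a_t,\theta\rangle)_{t\in T}$ is $\langle a_t,Y\rangle\pm q$. Its translation to a center $\delta(Y)$ covers when $\|\delta(Y)-\theta\|\le q$.

Let $V$ be a linear subspace, which represents the smooth means. Let $\Pi$ be the orthogonal projection onto $V$, and set
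$$Q=I_n-\Pi,\qquad m=\mathbb E\|\Pi Z\|,\qquad M(Y)=\tfrac12(Y+\Pi Y).$$
Thus $M(Y)$ lies halfway between the classical center and the smooth one. We begin with an elementary bound.

**Proposition 1.** *For all $\theta\in\mathbb R^n$ and all $s,\ell>0$,*
$$\mathbb P_\theta\big(\|QY\|\le 2s-\ell,\ \|M(Y)-\theta\|>s\big)\le\Phi(-\ell/4)+\mathbb P(\|\Pi Z\|>\ell/4).$$

So, when $\ell$ is large compared with $1+m$, little coverage is lost by using $M(Y)$ if $\|QY\|\le2q-\ell$ and $Y$ otherwise. Our main result turns this possible loss into a strict gain at every $\theta$. Set
$$\Theta_0=\{\theta:\|Q\theta\|\le q/16\},$$
and let $\Delta(\theta)$ be the Euclidean distance from $\theta$ to $\Theta_0$.

**Theorem 1 (Domination and doubling).** *There exist $C,c_0>0$, depending only on $\alpha$, with the following property. If $q\ge C(1+m)$, there is a Borel map $\delta:\mathbb R^n\to\mathbb R^n$ such that:*

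*i) for every $\theta\in\mathbb R^n$,*
$$\mathbb P_\theta\big(\|\delta(Y)-\theta\|\le q\big)\ge1-\alpha+c_0\,\frac{q^2}{q^2+\Delta(\theta)^2};$$

*ii) for every $\theta\in\Theta_0$,*
$$\mathbb P_\theta\big(\|QY\|\le2q-C(1+m),\ \delta(Y)\ne M(Y)\big)\le e^{-4q^2}.$$

Both $\|QY\|$ and $2\|M(Y)-\theta\|$ are at most
$$S=\|Z\|+\|\Pi Z\|+\|Q\theta\|.$$
Hence ii) gives, for $\theta\in\Theta_0$ and $x\ge0$,
$$\mathbb P_\theta\big(\|\delta(Y)-\theta\|>q-x\big)\le\mathbb P\big(S>2q-2x-C(1+m)\big)+e^{-4q^2}.\tag{2}$$
In particular, for $V=\{0\}$, the only condition is $q\ge C$, and
$$\mathbb P_0\big(\|\delta(Y)\|>q\big)\le\mathbb P(\|Z\|>2q-C)+e^{-4q^2}.\tag{3}$$
The constants given by the proof are not optimized, and $C$ is very large. We make no claim on the cost of computing $\delta$.

In the following converse, $\delta$ may be any estimator $(\delta_t)_{t\in T}$, possibly randomized, with $\|\delta-\theta\|$ read as $\sup_t|\delta_t-\langle a_t,\theta\rangle|$.

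**Theorem 2 (Lower bound).** *Suppose that the family $(a_t)$ contains $N\ge1$ unit vectors whose pairwise inner products are at most $1/2$. Suppose that $\mathbb P_\theta(\|\delta-\theta\|\le q)\ge\eta>0$ for all $\theta$, and define $x$ by $\Phi(-x)=\eta/6$. Then, for all $\theta$,*
$$\mathbb P_\theta\big(\|\delta-\theta\|>q+1\big)\ge\frac\eta2\,N\exp\big(-2(q+3x)^2\big).$$

Let $R$ be the infimum of the noncoverage probability at a prescribed point, over all centers whose coverage is at least $1-\alpha$ everywhere. By translation invariance, $R$ does not depend on the point.

**Corollary 1.** *Along any sequence of bands of level $1-\alpha$, we have $R\to0$ if and only if $q\to\infty$. In that case,*
$$-2\le\liminf q^{-2}\log R\le\limsup q^{-2}\log R\le-1/2 .$$

**Corollary 2.** *If $(a_t)$ consists of $N$ unit vectors with pairwise inner products at most $1/2$, then, as $q\to\infty$,*
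$$\log R=\log N-2q^2+O(q).$$

For the intervals of Šidák (1967) with independent coordinates, and for Tukey's balanced pairwise comparisons, we have $q^2\sim2\log N$, so that $R=N^{-3+o(1)}$. For Dunnett's balanced comparisons with a control, $q^2\sim\log N$ and $R=N^{-1+o(1)}$.

### 2.2. Application to confidence bands for the regression function

We return to model (1). Fix $\rho\in\,]0,1/2[$ and $T=[\rho,1-\rho]$. We write $h=h_n$ and $\Lambda=\log(1/h)$, and we use the following assumptions.

(A1) $K$ is Lipschitz on $\mathbb R$, vanishes outside $[-1,1]$, and satisfies $\int K=1$ and $\int zK(z)\,dz=0$.

(A2) $h\to0$, $nh^5\Lambda\to0$ and $nh^3\Lambda\to\infty$.

(A3) $\mu$ is twice differentiable on $[0,1]$, and $\mu''$ is bounded.

Assumption (A2) is the undersmoothing condition under which Mokkadem and Pelletier (2016) discuss the classical band. Set
$$W_t=\Big(\frac1{nh}K\Big(\frac{t-t_i}h\Big)\Big)_{1\le i\le n},\qquad \mu_n^*(t)=\langle W_t,Y\rangle,\qquad\bar\mu_n(t)=\mathbb E\mu_n^*(t).$$
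Let $a_t=W_t/|W_t|$, and let $q_n$ be the corresponding critical value. For a center $\hat\mu$ and a scale $s>0$, we denote by $D_n(\hat\mu,s)$ the set of functions $u$ such that
$$|u(t)-\hat\mu(t)|\le s\,q_n|W_t|\quad\text{for all }t\in T.$$

#### 2.2.1. Gaussian errors with known variance

In this case, $\mathbb P_\mu(\bar\mu_n\in D_n(\mu_n^*,\sigma))=1-\alpha$ for every $\mu$.

**Theorem 3 (Optimal logarithmic level).** *Let (A1) and (A2) hold, and let the errors be $\mathcal N(0,\sigma^2)$ with $\sigma$ known.*

*i) There are estimators $\hat\mu_n$ and an integer $n_0$ such that, for all $n\ge n_0$ and all functions $\mu$,*
$$\mathbb P_\mu\big(\bar\mu_n\in D_n(\hat\mu_n,\sigma)\big)>1-\alpha,$$
*and such that, for every $\mu$ satisfying (A3),*
$$\lim_{n\to\infty}\frac1{\log(1/h_n)}\log\mathbb P_\mu\big(\mu\notin D_n(\hat\mu_n,\sigma)\big)=-3 .$$

*ii) Let $\hat\mu_n$ be any estimators for which the upper limit of the last expression is less than $-3$ at one function satisfying (A3). Then $\inf_\mu\mathbb P_\mu(\bar\mu_n\in D_n(\hat\mu_n,\sigma))\to0$, the infimum being over all functions.*

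The translation of Mokkadem and Pelletier (2016) has a speed of larger order than $\log(1/h_n)$. Part ii) shows that every center with such a speed has vanishing worst-case coverage.

**Remark 1.** The guarantee for arbitrary $\mu$ concerns $\bar\mu_n$, as it does for the classical band. If $|\bar\mu_n-\mu|\le B_n$ on a class of functions, then adding $B_n$ to the half-width of either band gives coverage of $\mu$ itself with probability at least $1-\alpha$ on that class.

#### 2.2.2. General errors with unknown variance

Split $[0,1[$ into $\lfloor1/(h\sqrt\Lambda)\rfloor$ intervals of equal length $H$. Let $V$ be the space of vectors whose coordinates are an affine function of $t_i$ on each interval, and set $\tilde\mu_n(t)=\langle W_t,\Pi Y\rangle$. We estimate $\sigma^2$, as Gasser *et al.* (1986) do, by
$$\hat\sigma_n^2=\frac1{6(n-2)}\sum_{i=2}^{n-1}(Y_{i-1}-2Y_i+Y_{i+1})^2.$$
With $\ell_n=\Lambda^{3/8}$, define
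$$\check\mu_n=\begin{cases}(\mu_n^*+\tilde\mu_n)/2&\text{if }\ \sup_{t\in T}|\mu_n^*(t)-\tilde\mu_n(t)|/|W_t|\le(2q_n-\ell_n)\hat\sigma_n,\\ \mu_n^*&\text{otherwise.}\end{cases}$$

**Theorem 4.** *Let (A1) and (A2) hold, and assume that $\mathbb E\exp(a\varepsilon_1^2)<\infty$ for some $a>0$. Then, the supremum being over all functions,*
$$\sup_\mu\mathbb P_\mu\big(\bar\mu_n\in D_n(\mu_n^*,\hat\sigma_n),\ \bar\mu_n\notin D_n(\check\mu_n,\hat\sigma_n)\big)\to0 .$$
*Moreover, for every $\mu$ satisfying (A3), $\mathbb P_\mu(\mu\notin D_n(\check\mu_n,\hat\sigma_n))\le h_n^{3+o(1)}$.*

## 3. Proofs

We write $\varphi$ for the standard Gaussian density of the space under consideration. We use three known results; the first two can be found in Ledoux (2001).

**(G1) Isoperimetry and Poincaré inequality.** Let $\xi$ be 1-Lipschitz. If $\mathbb P(\xi(Z)\le a)\ge\Phi(z)$, then $\mathbb P(\xi(Z)\le a+x)\ge\Phi(z+x)$ for $x\ge0$. Moreover, $\operatorname{Var}\xi(Z)\le1$. Note that $\|\cdot\|$ is 1-Lipschitz, and that $\Phi(-x)\le e^{-x^2/2}$.

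**(G2) Prékopa–Leindler inequality.** If measurable functions $u,v,w\ge0$ satisfy $w(\frac{x+x'}2)\ge\sqrt{u(x)v(x')}$ for all $x,x'$, then $(\int w)^2\ge\int u\int v$. Marginals of log-concave functions are log-concave.

**(G3) The (B) theorem** (Cordero-Erausquin *et al.* (2004)). If $A\subset\mathbb R^n$ is symmetric and convex, then $(s_1,\dots,s_n)\mapsto\mathbb P(Z\in\operatorname{diag}(e^{s_1},\dots,e^{s_n})A)$ is log-concave.

### 3.1. Proof of Proposition 1 and Theorem 1

Set $\beta=1-\alpha$, $E=V^\perp$, $X=QZ$ and $b=Q\theta$. The vectors $X$ and $\Pi Z$ are independent. For $x\in E$, let
$$f(x)=\mathbb P(\|\Pi Z+x\|\le q).$$
This function is even and log-concave. In particular, $f(sx)\ge f(x)$ for $s\in[0,1]$.

For $\tau\ge0$, consider the linear center $\delta_\tau(y)=\Pi y+e^{-\tau}Qy$; note that $M=\delta_{\log2}$. Its coverage probability given $X=x$, and its coverage probability, are
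$$F_{\tau,b}(x)=f\big(e^{-\tau}x-(1-e^{-\tau})b\big),\qquad p(\tau,b)=\mathbb EF_{\tau,b}(X).$$
We separate the gain due to the reduction of the noise from the cost of the bias:
$$g(\tau)=\log\frac{p(\tau,0)}\beta,\qquad U_\tau(b)=\log\frac{p(\tau,0)}{p(\tau,b)}.$$
The function $g$ is nondecreasing, with $g(0)=0$ and $g\le\log(1/\beta)\le\log2$. By (G2), $U_\tau$ is convex. It is even and vanishes at 0, hence it is nonnegative.

With $v=(e^\tau-1)b$, we have $F_{\tau,b}(x)=F_{\tau,0}(x-v)$. A change of variable and the evenness of $F_{\tau,0}$ give
$$p(\tau,b)=e^{-|v|^2/2}\,\mathbb E\big[F_{\tau,0}(X)\cosh\langle v,X\rangle\big].$$
Consequently,
$$U_\tau(b)\le|v|^2/2\le\tau^2|b|^2\qquad\text{for }\tau\le1/2.\tag{4}$$

We now fix the constants. Let $z=\Phi^{-1}(\beta)$ and $\kappa=\frac12\log[\Phi(z+1)/\Phi(z)]\in\,]0,1[$. Choose $L\ge8$, and then $C\ge2L$, such that
$$\frac6L+\Phi\Big(-\frac L4\Big)\le\frac1{500}\cdot\frac{\kappa^2}{648},\qquad\frac{78}{\kappa C}\le\frac1{500},\qquad\Phi\Big(-\frac C2\Big)+\frac6C\le\alpha.\tag{5}$$

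The center of Theorem 1 is $\delta_\tau$ with a data-dependent $\tau$. The difficulty is that the choice of $\tau$ is correlated with the coverage event, while the gain to be preserved can be arbitrarily small. The first lemma bounds this correlation in terms of the gain and the cost themselves.

**Lemma 1.** *For every $\tau\ge0$, $b\in E$ and 1-Lipschitz $\xi:E\to\mathbb R$,*
$$\left|\frac{\mathbb E[\xi(X)F_{\tau,b}(X)]}{p(\tau,b)}-\frac{\mathbb E[\xi(X)f(X)]}\beta\right|\le2\sqrt{g(\tau)+U_\tau(b)}.$$

The second lemma shows that the gain is large, and that both small biases and biases resembling the noise are cheap.

**Lemma 2.** *Assume that $q\ge C(1+m)$. Then $g$ is concave and, for $0<\tau\le1/q$:*

*1) $g(\tau)\ge\kappa q\tau$;*

*2) $U_\tau(b)\le g(\tau)/2$ for all $b\in E$ with $\|b\|\le q/4$;*

*3) $\mathbb P\big(U_\tau(4X)>g(\tau)/2\big)\le48\tau$.*

#### 3.1.1. Proof of Lemma 1

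We use (G2) in the manner of Maurey (1991). For $x,x'\in E$, set $y=(x+x')/2$. Since $f\le F_{\tau,0}$ and $f$ is log-concave,
$$\sqrt{F_{\tau,b}(x)f(x')}\le F_{\tau,b/2}(y).$$
Moreover, $\sqrt{\varphi(x)\varphi(x')}=\varphi(y)e^{-|x-x'|^2/8}$ and, for $s\in\mathbb R$,
$$\frac s2\big(\xi(x)-\xi(x')\big)-\frac{|x-x'|^2}8\le\frac{s^2}2.$$
Hence (G2) applies to
$$u=e^{s\xi}F_{\tau,b}\,\varphi,\qquad v=e^{-s\xi}f\varphi,\qquad w=e^{s^2/2}F_{\tau,b/2}\,\varphi.$$
Let $d$ be the difference to be bounded. Jensen's inequality gives $\int u\int v\ge p(\tau,b)\,\beta\,e^{sd}$. Since $U_\tau\ge0$, we also have $\int w\le e^{s^2/2}p(\tau,0)$. Therefore
$$sd\le s^2+g(\tau)+U_\tau(b),$$
and we conclude by taking $s=d/2$. ∎

#### 3.1.2. Proof of Lemma 2

By (G3), applied in an orthonormal basis adapted to $V\oplus E$, the function
$$\Gamma(u,v)=\log\big[\mathbb P(\|e^{-u}\Pi Z+e^{-v}X\|\le q)/\beta\big]$$
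is concave on $\mathbb R^2$. We have $\Gamma(0,0)=0$ and $g=\Gamma(0,\cdot)$, so $g$ is concave.

Since $2\Pi Z+X/2=Z/2+3\Pi Z/2$, (G1), Markov's inequality and (5) give
$$\mathbb P(\|2\Pi Z+X/2\|>q)\le\mathbb P(\|Z\|>3q/2)+\mathbb P(\|\Pi Z\|>q/6)\le\Phi(-q/2)+6m/q\le\alpha .$$
Thus $\Gamma(-\log2,\log2)\ge0$ and, by concavity,
$$\Gamma(-\tau,\tau)\ge0\qquad\text{for }0\le\tau\le\log2.\tag{6}$$

*Part 1.* By (G1) and the concavity of $\log\Phi$,
$$\Gamma(\tau,\tau)\ge\log[\Phi(z+q\tau)/\Phi(z)]\ge2\kappa q\tau.$$
Together with (6), this yields $g(\tau)\ge\frac12\Gamma(\tau,\tau)+\frac12\Gamma(-\tau,\tau)\ge\kappa q\tau$.

*Part 2.* By convexity of the exponential, $q-(1-e^{-\tau})q/4\ge qe^{-\tau/4}$. The triangle inequality then gives
$$\log\frac{p(\tau,b)}\beta\ge\Gamma\Big(-\frac\tau4,\frac{3\tau}4\Big)\ge\frac12\Gamma(0,\tau)+\frac14\Gamma(-\tau,\tau)+\frac14\Gamma(0,0)\ge\frac{g(\tau)}2.$$

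*Part 3.* Let $X'$ be an independent copy of $X$. The vector $e^{-\tau}X-4(1-e^{-\tau})X'$ has the law of $e^{-\tau'}X$, where
$$\tau'=\tau-\tfrac12\log\big(1+16(e^\tau-1)^2\big)\ge(1-16\tau)\tau\ge0 .$$
As $g$ is concave and nondecreasing, $g(\tau')\ge(1-16\tau)g(\tau)$. Hence
$$\mathbb E\big[1-e^{-U_\tau(4X')}\big]=1-e^{g(\tau')-g(\tau)}\le16\tau g(\tau).$$
Since $0<g(\tau)\le\log2$, we have $1-e^{-g(\tau)/2}\ge g(\tau)/3$. Markov's inequality ends the proof. ∎

#### 3.1.3. Proof of Proposition 1

We have $QY=b+X$ and $M(Y)-\theta=\Pi Z-(b-X)/2$. If the event of the proposition occurs and $\|\Pi Z\|\le\ell/4$, then
$$\|b+X\|\le2s-\ell\qquad\text{and}\qquad\|b-X\|>2s-\ell/2 .$$
These two variables have the same law. If their median is at most $2s-3\ell/4$, the second inequality has probability at most $\Phi(-\ell/4)$ by (G1). Otherwise, the same bound holds for the first inequality. ∎

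#### 3.1.4. Proof of Theorem 1

We first construct a randomized center, by a soft selection among nested sets in the spirit of Lepski (1990). The randomization is removed in Step 5.

**Step 1: construction.** For $j\ge0$, set
$$r_j=3q\,2^j,\qquad\tau_j=\frac{\kappa q}{72\,r_j^2}=\frac{\kappa\,4^{-j}}{648\,q},\qquad g_j=g(\tau_j).$$
By Lemma 2,
$$g_j\ge g_{j+1}\ge\frac{g_j}4,\qquad g_j\ge\kappa q\tau_j=\frac{\kappa^2q^2}{72\,r_j^2},\qquad g_0\ge\frac{\kappa^2}{648}.\tag{7}$$
The sets
$$G_j=\{x\in E:\ U_{\tau_i}(x)\le g_i/2\ \text{ for all }i\ge j\}$$
are closed, convex, symmetric, and increasing in $j$. They have two further properties.

(P1) *$G_j$ contains the centered ball of $E$ of radius $6r_j$.* Indeed, for $x$ in this ball and $i\ge j$, (4) and (7) give $U_{\tau_i}(x)\le36\tau_i^2r_i^2=\kappa q\tau_i/2\le g_i/2$.

(P2) *If $b_0\in E$ and $\|b_0\|\le q/16$, then $\mathbb P(b_0+X\in\frac12G_0)>1/2$.* Indeed, Lemma 2 gives $b_0\in\frac14G_0$ and $\mathbb P(X\notin\frac14G_0)\le48\sum_{i\ge0}\tau_i=64\tau_0<1/2$.

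Let $d_j(x)$ be the Euclidean distance from $x\in E$ to $\frac12G_j$. Let $\psi(u)=\min\{1,(2-u)_+\}$ and $\ell=L(1+m)$, so that $\ell\le q/2$. Define
$$\chi_j(x)=\psi\Big(\frac{d_j(x)}{r_j}\Big)\quad(j\ge0),\qquad\chi_{-1}(x)=\chi_0(x)\,\psi\Big(3+\frac{\|x\|-2q}\ell\Big).$$
The last factor equals 1 if $\|x\|\le2q-2\ell$, and 0 if $\|x\|\ge2q-\ell$. The sequence $(\chi_j(x))_{j\ge-1}$ is nondecreasing, and equals 1 as soon as $r_j\ge|x|$. Thus
$$w_{-1}=\chi_{-1},\qquad w_j=\chi_j-\chi_{j-1}\quad(j\ge0)$$
are probability weights. The Lipschitz constant of $w_j$ is at most $3/r_j$ for $j\ge1$. For $j\in\{-1,0\}$, it is at most $1/r_0+1/\ell\le2/L$.

Set $\tau_{-1}=\log2$. Given $Y$, the randomized center equals $\delta_{\tau_j}(Y)$ with probability $w_j(QY)$. Its coverage probability is $\sum_{j\ge-1}P_j$, where
$$P_j=\mathbb E\big[w_j(b+X)F_{\tau_j,b}(X)\big].$$
We shall compare $P_j$ with
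$$\omega_j=\mathbb E[w_j(b+X)f(X)]/\beta.$$
Note that $\sum_j\omega_j=1$.

**Step 2: localization of the selected index.** Let $k$ be the smallest $j\ge0$ such that
$$\mathbb P\big(d_j(b+X)\le3r_j\big)>1/2.$$
By (P2), this inequality holds whenever $3r_j\ge\Delta(\theta)$. Hence $k$ is finite, and either $k=0$ or $3r_{k-1}<\Delta(\theta)$. In both cases,
$$r_k^2\le9\big(q^2+\Delta(\theta)^2\big).\tag{8}$$

With positive probability, $b+X$ and $b-X$ both belong to the convex set $\{d_k\le3r_k\}$. So $b$ belongs to this set, which is contained in $G_k$ by (P1). In view of (7), it follows that
$$p(\tau_j,b)\ge\beta e^{g_j/2}\ge\beta e^{g_k/32}\qquad\text{for }k\le j\le k+2.\tag{9}$$

Set $I=\{k,k+1,k+2\}$ if $k\ge1$, and $I=\{-1,0,1,2\}$ if $k=0$. Since $d_{k+2}\le d_k$, (G1) gives
$$\sum_{j>k+2}\mathbb Ew_j(b+X)\le\mathbb P\big(d_k(b+X)>4r_k\big)\le e^{-r_k^2/2}.$$
If $k\ge1$, the minimality of $k$ and (G1), applied to $-d_{k-1}$, give
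$$\sum_{j<k}\mathbb Ew_j(b+X)\le\mathbb P\big(d_{k-1}(b+X)<2r_{k-1}\big)\le e^{-r_k^2/8}.$$
As $f/\beta\le2$, we deduce from (7) and (5) that
$$\sum_{j\notin I}\omega_j\le4e^{-r_k^2/8}\le\frac{32}{r_k^2}\le\Big(\frac{48}{\kappa q}\Big)^2g_k\le\frac{g_k}{500}.\tag{10}$$

**Step 3: the indices of $I$.** We claim that
$$P_j\ge\beta e^{g_k/32}\Big(\omega_j-\frac{g_k}{500}\Big)\qquad\text{for all }j\in I.\tag{11}$$

Let first $j\in I$ with $j\ge0$. Since $b\in G_k$, we have $g_j+U_{\tau_j}(b)\le3g_k/2$. Lemma 1 gives
$$\frac{P_j}{p(\tau_j,b)}\ge\omega_j-3\sqrt{g_k}\,\operatorname{Lip}(w_j).$$
If $j\ge1$, then by (7) and (5) the error term is at most
$$\frac{9\sqrt{g_k}}{r_k}\le\frac{78\,g_k}{\kappa q}\le\frac{g_k}{500}.$$
If $j=0$, then $k=0$, and the error term is at most $6/L\le g_0/500$. In both cases, (11) follows from (9) and $P_j\ge0$.

Let now $j=-1$, so that $k=0$. The weight $w_{-1}(QY)$ vanishes unless $\|QY\|\le2q-\ell$. Proposition 1 and Markov's inequality thus give
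$$P_{-1}\ge\mathbb Ew_{-1}(b+X)-\Phi(-L/4)-4/L.$$
Moreover, by the Poincaré inequality and the bound $\operatorname{Var}f(X)\le1/4$,
$$|\omega_{-1}-\mathbb Ew_{-1}(b+X)|=\beta^{-1}\big|\operatorname{Cov}\big(w_{-1}(b+X),f(X)\big)\big|\le2/L .$$
By (5) and (7), $P_{-1}\ge\omega_{-1}-g_0/500$. Since $\beta e^{g_0/32}\le1$ and $P_{-1}\ge0$, this proves (11).

**Step 4: conclusion for the randomized center.** The set $I$ has at most four elements. By (10) and (11),
$$\sum_jP_j\ge\beta\Big(1+\frac{g_k}{32}\Big)\Big(1-\frac{g_k}{100}\Big)\ge\beta\Big(1+\frac{g_k}{50}\Big)\ge\beta+\frac{g_k}{100}.$$
By (7) and (8), the coverage probability is therefore at least $\beta+2\gamma(\theta)$, where
$$\gamma(\theta)=\frac{c_0\,q^2}{q^2+\Delta(\theta)^2},\qquad c_0=\frac{\kappa^2}{129600}.$$

If $\theta\in\Theta_0$, then (P2) and (G1) give $\mathbb P_\theta(d_0(QY)>r_0)\le e^{-9q^2/2}$. Since $2\ell\le C(1+m)$, we obtain
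$$\mathbb P_\theta\big(\|QY\|\le2q-C(1+m),\ w_{-1}(QY)\ne1\big)\le e^{-4q^2}.\tag{12}$$

**Step 5: removal of the randomization.** We use an approximate form of the purification of Dvoretzky *et al.* (1951). Partition $\mathbb R^n$ into unit cubes $\mathcal C_1,\mathcal C_2,\dots$, and fix $i$. Only finitely many of the functions $w_j\circ Q$ are nonzero on $\mathcal C_i$. Set
$$H_{j,\theta}(y)=\mathbf 1\{\|\delta_{\tau_j}(y)-\theta\|\le q\}\,\varphi(y-\theta)/\gamma(\theta).$$
The map $\theta\mapsto H_{j,\theta}\in L^1(\mathcal C_i)$ is continuous, because $\delta_{\tau_j}$ is an invertible linear map and $\{\|y\|=q\}$ is Lebesgue null. It tends to 0 as $|\theta|\to\infty$, because $1/\gamma$ grows at most quadratically. Its range is therefore relatively compact.

Divide $\mathcal C_i$ into equal subcubes. Divide each subcube $B$ into Borel sets $B_j$ of volumes $\int_Bw_j(Qy)\,dy$, in such a way that $B_{-1}$ contains $\{y\in B:w_{-1}(Qy)=1\}$. Let $A_j$ be the union of the sets $B_j$.

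The function $\mathbf 1_{A_j}-w_j\circ Q$ is bounded by 1 and has zero integral on each subcube. Its integral against a function of $L^1(\mathcal C_i)$ thus tends to 0 with the mesh, uniformly over relatively compact sets. So we can choose the mesh such that
$$\sup_\theta\sum_j\Big|\int_{\mathcal C_i}(\mathbf 1_{A_j}-w_j\circ Q)\,H_{j,\theta}\Big|\le2^{-i}.$$

Do this for every $i$, and set $\delta=\delta_{\tau_j}$ on $A_j$. The coverage probability of $\delta$ differs from that of the randomized center by at most $\gamma(\theta)$, which proves i). Since $\delta(y)=M(y)$ whenever $w_{-1}(Qy)=1$, part ii) follows from (12). ∎

### 3.2. Proof of Theorem 2 and of Corollaries 1 and 2

The proof of Theorem 2 is a change of measure, related to the constrained risk inequality of Brown and Low (1996). By translation, it suffices to treat $\theta=0$. Let $a_1,\dots,a_N$ be the given vectors. Set $s=2q+5x$, $\theta_j=sa_j$, and
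$$B_j=\{y:\ \|y-\theta_j\|\le q+x,\ |\langle a_j,y-\theta_j\rangle|\le x\}.$$
These sets are disjoint. Indeed, a point $y\in B_i\cap B_j$ with $i\ne j$ would satisfy
$$s-x\le\langle a_i,y\rangle\le s/2+q+x,$$
which contradicts the choice of $s$. By (G1), $\mathbb P_{\theta_j}(Y\notin B_j)\le3\Phi(-x)=\eta/2$.

Let $A=\{\|\delta\|>q+1\}$. We have $\|\theta_j\|=s$ and $5x>1$, so $A$ occurs whenever $\|\delta-\theta_j\|\le q$. Hence $\mathbb P_{\theta_j}(A,\,Y\in B_j)\ge\eta/2$. On $B_j$,
$$\frac{d\mathbb P_0}{d\mathbb P_{\theta_j}}(y)=\exp\Big(-s\langle a_j,y-\theta_j\rangle-\frac{s^2}2\Big)\ge e^{-(s+x)^2/2}=e^{-2(q+3x)^2}.$$
Summing over $j$ proves Theorem 2.

For Corollary 1, apply Theorem 2 with $N=1$ and $\eta=1-\alpha$. It shows that $R$ stays away from 0 along any subsequence on which $q$ is bounded, and it gives the lower limit. Conversely, for $q\ge C$, (3) and (G1) give $R\le\Phi(C-q)+e^{-4q^2}$.

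For Corollary 2, the lower bound is again given by Theorem 2. By (3) and a union bound, $R\le2Ne^{-(2q-C)^2/2}+e^{-4q^2}$ for $q\ge C$. ∎

### 3.3. Proof of Theorems 3 and 4

By scaling, we take $\sigma=1$. We set $\theta=(\mu(t_i))_{i\le n}$ and $q=q_n$, and we use the space $V$ of Section 2.2.2. The letter $c$ denotes positive constants that do not depend on $n$ and may change at each occurrence, and $n$ is assumed large. By (A2), $\Lambda\le\log n$ and $nh\ge\sqrt n$.

**Lemma 3.** *Let (A1) and (A2) hold.*

*1) The family $(a_t)$ contains at least $1/(ch)$ orthonormal vectors. Moreover, $q^2\sim2\Lambda$ and $m=O(\Lambda^{1/4})$.*

*2) Under (A3), $\|Q\theta\|=o(q)$ and $\sup_{t\in T}|\bar\mu_n(t)-\mu(t)|/|W_t|\to0$. Moreover, for every fixed $\lambda>1$,*
$$\mathbb P(S>\lambda q)\le h^{\lambda^2-1+o(1)}.$$

#### 3.3.1. Proof of Lemma 3

The vector $W_t$ has at most $cnh$ nonzero coordinates, and $nh|W_t|^2\to\int K^2$ uniformly on $T$. As $K$ is Lipschitz,
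$$|a_t-a_s|\le c|t-s|/h,\qquad\sum_i|a_{t,i}|\le c\sqrt{nh}.$$
The matrix $\Pi$ is block diagonal, its blocks have size of order $nH$, and its entries are bounded by $c/(nH)$. Hence
$$|\Pi a_t|^2=\langle a_t,\Pi a_t\rangle\le ch/H\le c/\sqrt\Lambda.$$

On a subinterval of $T$ of length at most $h$, the supremum of $|\langle a_t,Z\rangle|$ is at most its value at an endpoint plus $\int|\langle\partial_ta_t,Z\rangle|\,dt$. Its mean, and so its median, is thus at most $c$. The same holds with $\Pi a_t$ in place of $a_t$. By (G1) and a union bound, for $x\ge0$,
$$\mathbb P(\|Z\|>c+x)\le\frac ch\,e^{-x^2/2},\qquad\mathbb P(\|\Pi Z\|>c+x)\le\frac ch\,e^{-\sqrt\Lambda\,x^2/c}.\tag{13}$$
This gives $m=O(\Lambda^{1/4})$ and $q^2\le(2+o(1))\Lambda$. Points of $T$ spaced by $3h$ give vectors $a_t$ with disjoint supports. So $\|Z\|$ is at least the maximum of $1/(ch)$ independent standard normal variables, and $q^2\ge(2-o(1))\Lambda$. Part 1 is proved.

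Under (A3), $\mu$ is within $cH^2$ of an affine function on each block. The absolute row sums of $\Pi$ are bounded, so the coordinates of $Q\theta$ are at most $cH^2$ in absolute value. By (A2),
$$\|Q\theta\|\le c\sqrt{nh}\,H^2\le c\sqrt{nh^5\Lambda}\,\sqrt\Lambda=o(q).$$
A Riemann sum approximation and Taylor's formula give $|\bar\mu_n-\mu|\le c(h^2+1/(nh))=o((nh)^{-1/2})$ on $T$. Finally, by (13), $\mathbb P(\|\Pi Z\|>\Lambda^{3/8})$ is negligible compared with every power of $h$. The bound on $S$ then follows from the first inequality in (13). ∎

#### 3.3.2. Proof of Theorem 3

By Lemma 3, the condition $q\ge C(1+m)$ holds for all $n$ larger than some $n_0$, which does not depend on $\mu$. Let $\delta$ be given by Theorem 1, and set $\hat\mu_n(t)=\langle W_t,\delta(Y)\rangle$. The band contains $\bar\mu_n$ exactly when $\|\delta(Y)-\theta\|\le q$. This proves the first assertion of i).

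Let $\mu$ satisfy (A3). For any center $\hat\mu_n$, write $\delta_t=\hat\mu_n(t)/|W_t|$. By Lemma 3, for large $n$,
$$\{\|\delta-\theta\|>q+1\}\subset\{\mu\notin D_n(\hat\mu_n,1)\}\subset\{\|\delta-\theta\|>q-1\}.\tag{14}$$
Moreover, $\theta\in\Theta_0$ for large $n$. For our center, (2) with $x=1$ and Lemma 3 bound the probability of the last event by
$$h^{\lambda^2-1+o(1)}+h^{8+o(1)}$$
for every $\lambda\in\,]1,2[$. The noncoverage probability is thus at most $h^{3+o(1)}$.

Now consider any center which covers $\bar\mu_n$ with probability at least $\eta>0$ for all functions, along some subsequence. By Theorem 2 with $N\ge1/(ch)$, the first event in (14) has probability at least
$$\frac{\eta}{2ch}\,e^{-2(q+3x)^2}=h^{3+o(1)}$$
along this subsequence. This completes the proof of i), and proves ii) by contradiction. ∎

#### 3.3.3. Proof of Theorem 4

By the theorem of Komlós *et al.* (1976), we can construct $\varepsilon=(\varepsilon_i)$ and $Z$ on one probability space so that, for all $x>0$,
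$$\mathbb P\Big(\max_{j\le n}\Big|\sum_{i\le j}(\varepsilon_i-Z_i)\Big|>c\log n+x\Big)\le ce^{-x/c}.$$
The coordinates of $a_t$ form a sequence whose supremum and total variation are at most $c/\sqrt{nh}$. The same is true of $\Pi a_t$, which is supported on at most two blocks and is affine on each of them. Summing by parts and taking $x=\log^2n$, we find that
$$\|\varepsilon-Z\|+\|\Pi(\varepsilon-Z)\|\le1\tag{15}$$
outside an event whose probability is negligible compared with every power of $h$.

*First assertion.* Write $\hat\sigma_n^2=|AY|^2/(n-2)$, where the band matrix $A$ has rows of unit norm and operator norm at most 2. Then
$$v^2:=\mathbb E\hat\sigma_n^2=1+\frac{|A\theta|^2}{n-2}\ge1,\qquad\operatorname{Var}(\hat\sigma_n^2)\le\frac{c\,(n+|A\theta|^2)}{n^2}\le\frac{cv^2}n,$$
where $c$ does not depend on $\mu$. By Chebyshev's inequality, $|\hat\sigma_n/v-1|\le1/q$ with probability at least $1-cq^2/n$.

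Suppose that this inequality and (15) hold, and that the classical band contains $\bar\mu_n$ while the translated band does not. Then the center has been moved, so that
$$\|QY\|\le(2q-\ell_n)\hat\sigma_n\qquad\text{and}\qquad\|M(Y)-\theta\|>q\hat\sigma_n.$$
The Gaussian vector $Y'=\theta+Z$ therefore satisfies
$$\|QY'\|\le(2q-\ell_n+3)v,\qquad\|M(Y')-\theta\|>(q-2)v.$$
Apply Proposition 1 with $s=(q-2)v$ and $\ell=(\ell_n-7)v$. This event has probability at most
$$\Phi\big(-(\ell_n-7)/4\big)+\frac{4m}{\ell_n-7}.$$
The bound does not depend on $\mu$, and it tends to 0 by Lemma 3.

*Second assertion.* Let $\mu$ satisfy (A3), and fix $\eta\in\,]0,1/4[$. Lemma 5 of Mokkadem and Pelletier (2016) states that, under our moment assumption, $\mathbb P(|\hat\sigma_n^2-1|\ge\eta)$ decreases exponentially in $n$. We may thus assume that $\hat\sigma_n\ge1-\eta$ and that (15) holds. Then $\|QY\|$ and $2\|M(Y)-\theta\|$ are both at most $S+1$.

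If $S\le2(1-2\eta)q$ and $n$ is large, it follows that $\check\mu_n(t)=\langle W_t,M(Y)\rangle$ and that $\|M(Y)-\theta\|\le q\hat\sigma_n-1$. By Lemma 3, the band then contains $\mu$. The same lemma bounds the probability of the opposite inequality for $S$, which gives
$$\mathbb P_\mu\big(\mu\notin D_n(\check\mu_n,\hat\sigma_n)\big)\le h^{4(1-2\eta)^2-1+o(1)}.$$
Letting $\eta\to0$ completes the proof. ∎

## References

Bickel, P.J. and Rosenblatt, M., 1973. On some global measures of the deviations of density function estimates, *Ann. Statist.* **1**, 1071-1095.

Brown, L.D., 1966. On the admissibility of invariant estimators of one or more location parameters, *Ann. Math. Statist.* **37**, 1087-1136.

Brown, L.D. and Low, M.G., 1996. A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.* **24**, 2524-2535.

Casella, G. and Hwang, J.T., 1987. Employing vague prior information in the construction of confidence sets, *J. Multivariate Anal.* **21**, 79-104.

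Casella, G. and Hwang, J.T.G., 2012. Shrinkage confidence procedures, *Statist. Sci.* **27**, 51-60.

Chaudhuri, P. and Marron, J.S., 1999. SiZer for exploration of structures in curves, *J. Amer. Statist. Assoc.* **94**, 807-823.

Cordero-Erausquin, D., Fradelizi, M. and Maurey, B., 2004. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems, *J. Funct. Anal.* **214**, 410-427.

Dvoretzky, A., Wald, A. and Wolfowitz, J., 1951. Elimination of randomization in certain statistical decision procedures and zero-sum two-person games, *Ann. Math. Statist.* **22**, 1-21.

Gasser, T., Sroka, L. and Jennen-Steinmetz, C., 1986. Residual variance and residual pattern in nonlinear regression, *Biometrika* **73**, 625-633.

Hwang, J.T. and Casella, G., 1982. Minimax confidence sets for the mean of a multivariate normal distribution, *Ann. Statist.* **10**, 868-881.

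Joshi, V.M., 1967. Inadmissibility of the usual confidence sets for the mean of a multivariate normal population, *Ann. Math. Statist.* **38**, 1868-1875.

Knafl, G., Sacks, J. and Ylvisaker, D., 1985. Confidence bands for regression functions, *J. Amer. Statist. Assoc.* **80**, 683-691.

Komlós, J., Major, P. and Tusnády, G., 1976. An approximation of partial sums of independent RV's, and the sample DF. II, *Z. Wahrsch. Verw. Gebiete* **34**, 33-58.

Ledoux, M., 2001. *The concentration of measure phenomenon*. American Mathematical Society, Providence.

Lepski, O.V., 1990. On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35**, 454-466.

Low, M.G., 1997. On nonparametric confidence intervals, *Ann. Statist.* **25**, 2547-2554.

Maurey, B., 1991. Some deviation inequalities, *Geom. Funct. Anal.* **1**, 188-197.

Mokkadem, A. and Pelletier, M., 2006. Confidence bands for densities, logarithmic point of view, *Alea* **2**, 231-266.

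Mokkadem, A. and Pelletier, M., 2016. Moderate deviations principles for the kernel estimator of nonrandom regression functions, *Afr. Stat.* **11**.

Šidák, Z., 1967. Rectangular confidence regions for the means of multivariate normal distributions, *J. Amer. Statist. Assoc.* **62**, 626-633.

Stadtmüller, U., 1986. Asymptotic properties of nonparametric curve estimates, *Period. Math. Hungar.* **17**, 83-108.

Stein, C.M., 1962. Confidence sets for the mean of a multivariate normal distribution, *J. Roy. Statist. Soc. Ser. B* **24**, 265-296.

Sun, J. and Loader, C.R., 1994. Simultaneous confidence bands for linear regression and smoothing, *Ann. Statist.* **22**, 1328-1345.
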